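# Nonlinear response of spiking neuronal networks with unbounded memory: exact conditions for Volterra expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the memory of a spiking network must fade for its response to a weak, sustained, time-dependent stimulus to have a Volterra expansion with kernels computed from spontaneous activity. The networks have finitely many neurons and discrete time. Their transition probabilities are bounded away from zero and are absolutely convergent power series in the stimulus. Let a non-increasing sequence $v_m$ bound, up to constants, the influence of spikes older than $m$ steps on the coefficients of these series. The expansion of order $k$ holds for every network with this memory if and only if $\sum_m m^{k/2-1}v_m<\infty$. The full Volterra series converges for every such network if and only if $v_m$ decays exponentially. For $v_m$ of order $m^{-1/2}$, we give a two-neuron network whose Kubo series converges to the wrong linear response.

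These obstructions disappear when long memory enters only through linear synaptic filters with square-summable tails, acting on analytic neurons with exponentially fading memory. The Volterra series then converges for weak stimuli, at any coupling strength. This applies to the transition probabilities of the conductance-based gIF model with noisy reset and synaptic profiles $O(t^{-\gamma})$, $\gamma>3/2$.

## 1 Introduction

A stimulus applied to a neuronal network changes the statistics of its spikes: firing rates, delayed correlations and the frequencies of longer patterns. For a weak stimulus $S$, the change in the average of an observable $f$ at time $n$ is customarily written as a Volterra series [2]:
$$
\delta[f](n)=\sum_{r}K_1(r)S(n-r)+\sum_{r_1,r_2}K_2(r_1,r_2)S(n-r_1)S(n-r_2)+\cdots \tag{1}
$$

Cessac, Ampuero and Cofré [1] describe the spike train by a chain with unbounded memory. They obtain the first term of (1) as a Kubo formula, that is, as a series of spontaneous correlations. For a stimulus of bounded duration, such formulas follow by expanding a likelihood ratio. The difficulty lies in sustained stimuli, which have small amplitude but arbitrarily long duration. These are treated in [1] by assuming fast decay of correlations, and the higher orders are left open. Three questions arise.

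(i) **Validity of the linear response.** How long can the memory be before the Kubo formula fails? Is convergence of the Kubo series enough?

(ii) **Higher orders.** How many terms of (1) are meaningful for a given decay of memory?

(iii) **Convergence in neuron models.** Does (1) converge in a strongly coupled Integrate and Fire network?

Three bodies of work bear on these questions.

**Response theory.** Ruelle [3] computed the higher-order terms formally for smooth dynamics, and Lucarini [4] bounded the radius of convergence for finite Markov chains. Galatolo and Lucarini [5] prove linear response for non-autonomous systems with exponential loss of memory. Zheng and Lu [6] give first-order fluctuation-response identities and inequalities for non-Markovian jump processes.

**Chains with slowly decaying memory.** Square-summable variations imply uniqueness of the stationary chain [7], with refinements in [8, 9]. Uniqueness can fail for variations in $\ell^{2+\epsilon}$ [10]. Mixing rates are given in [11] for summable variations and in [12] for polynomially decaying, square-summable ones.

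**Analyticity in one dimension.** Dobrushin [13] and Cassandro and Olivieri [14] proved analyticity for one-dimensional Gibbs measures, including pair interactions $t^{-\gamma}$ with $\gamma>2$. For $1<\gamma<2$ these measures can have a phase transition [15]. Many-body terms can destroy analyticity even at high temperature [16].

We answer the three questions for finite networks whose transition probabilities are positive and analytic in the stimulus, in the sense of Section 2.2.

Theorem 1 gives, for each $k$, the necessary and sufficient condition on the memory for all such networks to have an expansion of order $k$. For memory $m^{-\alpha}$ the condition is $k<2\alpha$, so each further order costs half a power of memory. Proposition 2 shows that convergence of the Kubo series does not make it correct.

Theorem 2 proves convergence of the whole series when analytic, exponentially forgetting neurons interact through linear filters with square-summable tails. This includes filters $t^{-\gamma}$ with $3/2<\gamma<2$, a range in which the analogous statement for two-sided Gibbs measures is false. Neither theorem assumes weak coupling. To our knowledge both are new.

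Section 2 introduces the formalism and the Kubo coefficients of all orders. Section 3 states Theorem 1 and proves its sufficiency parts. Section 4 treats linear synaptic filters and the generalized Integrate and Fire (gIF) model. Section 5 proves the necessity parts with exactly solvable networks.

## 2 Volterra expansions and probabilistic chains with unbounded memory

### 2.1 Spike trains and observables

Consider $N$ neurons and the set $\mathcal A=\{0,1\}^N$ of spiking patterns. A spike train is $\omega\in\mathcal A^{\mathbb Z}$, and $\omega_m^n$ is its restriction to $[m,n]$. An *observable* is a real function $f$ of $\omega_{-D}^0$ for some finite $D$. We study the response at time $0$, since other times are reached by translation. We write $\operatorname{osc}f=\sup f-\inf f$.

A *past* is a sequence $x=(x_1,x_2,\dots)$ of patterns, indexed by their lag. For a function $q(a\mid x)$ of a pattern and a past, put
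$$
\operatorname{var}_m q=\sup\{|q(a\mid x)-q(a\mid x')| : a\in\mathcal A,\ x_i=x_i' \text{ for } i\le m\},\qquad m\ge0 .
$$
Continuity means $\operatorname{var}_mq\to0$. We abbreviate $q(r,\omega)=q(\omega(r)\mid\omega(r-1),\omega(r-2),\dots)$.

A probability measure on spike trains is *consistent* with transition probabilities $\pi=(\pi_n)_{n\in\mathbb Z}$ if $\pi_n$ is the conditional law of $\omega(n)$ given its past, for every $n$. When each $\pi_n$ is continuous, a consistent measure exists by compactness [17].

### 2.2 Stimuli and memory profiles

A stimulus is a sequence $S(n)\in\mathbb R^d$, with amplitude $\|S\|=\sup_{i,n}|S_i(n)|$. It may have been on since time $-\infty$.

A *stimulus monomial* is a non-empty finite multiset $B$ of pairs $(i,t)$ with $1\le i\le d$ and $t\le0$. Its degree is $|B|$, its translate in time is $B+n$, and $S^B=\prod_{(i,t)\in B}S_i(t)$.

**Definition.** A *network* is a system of transition probabilities
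$$
p_n^S=p+\sum_B S^{B+n}q_B , \tag{2}
$$
where $p$ is a continuous transition probability with $\inf p>0$, the $q_B$ are continuous with $\sum_a q_B(a\mid x)=0$, and $\sum_B\varepsilon^{|B|}\|q_B\|_\infty<\infty$ for some $\varepsilon>0$.

For small $\|S\|$, the $p_n^S$ are positive and continuous.

**Definition.** A *memory profile* is a positive non-increasing sequence $(v_m)_{m\ge0}$ tending to $0$. Put
$$
\|q\|_v=\|q\|_\infty+\sup_m \frac{\operatorname{var}_mq}{v_m}.
$$
A network *has memory $v$* if $\|p\|_v<\infty$ and $\sum_B\varepsilon^{|B|}\|q_B\|_v<\infty$ for some $\varepsilon>0$.

These norms are not required to be small.

### 2.3 Kubo coefficients

Suppose that for all small stimuli there is a unique consistent measure $\mu^S$. Write $\mathbb E^{(sp)}$ for expectation under the spontaneous measure $\mu^0$. If a family $\pi$ equals $p$ before time $-n$ and has a unique consistent measure $\mu_\pi$, then
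$$
\mu_\pi[f]=\mathbb E^{(sp)}\Big[f\prod_{r=-n}^0\frac{\pi_r(r,\cdot)}{p(r,\cdot)}\Big]. \tag{3}
$$
Indeed, drawing the past from $\mu^0$ and continuing with $\pi$ gives a consistent measure.

Insert (2) into (3). For a small stimulus that vanishes before some finite time, $\mu^S[f]$ is then a power series. The coefficient of $S^B$ is the *Kubo coefficient*
$$
K_f(B)=\sum\mathbb E^{(sp)}\Big[f\prod_{i=1}^m\frac{q_{B_i}(r_i,\cdot)}{p(r_i,\cdot)}\Big]. \tag{4}
$$
The sum runs over $m\ge1$, times $r_1<\dots<r_m\le0$, and monomials $B_i$ such that $B$ is the multiset union of the $B_i+r_i$. It has finitely many terms.

For such a stimulus, the terms of degree one add up to
$$
\sum_{r\le 0}\operatorname{Cov}^{(sp)}\big[f,\delta\phi^{(1)}(r,\cdot)\big],
$$
where $\delta\phi^{(1)}(r,\cdot)$ is the first-order variation of $\log p_r^S$. This is the linear response formula of [1].

**Definition.** A network has a *Volterra expansion of order $k$* if $\mu^S$ is unique for small $\|S\|$ and, for every observable $f$, we have $\sum_{|B|\le k}|K_f(B)|<\infty$ and
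$$
\mu^S[f]=\mathbb E^{(sp)}[f]+\sum_{|B|\le k}K_f(B)S^B+o(\|S\|^k). \tag{5}
$$
The remainder must be uniform in the shape and duration of the stimulus.

The network has a *convergent Volterra series* if there is $\varepsilon>0$ such that, for $\|S\|\le\varepsilon$, the measure $\mu^S$ is unique and every observable satisfies
$$
\sum_B|K_f(B)|\,\varepsilon^{|B|}<\infty,\qquad \mu^S[f]=\mathbb E^{(sp)}[f]+\sum_BK_f(B)S^B. \tag{6}
$$

### 2.4 Comparing two chains

We normalize total variation as half the $\ell^1$ distance, so that $|P[g]-P'[g]|\le d_{TV}(P,P')\operatorname{osc}g$. Comparisons of whole blocks, as in the next lemma, are the basis of [8, 12].

**Lemma 1.** *Let $P,P'$ be laws of a finite block, generated by transition probabilities bounded below by $\kappa>0$. Suppose that at step $i$ these differ by at most $\delta_i$, for every pattern and every common history within the block. Put $H=|\mathcal A|\kappa^{-1}\sum_i\delta_i^2$. Then*
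$$
d_{TV}(P,P')\le\min\{\sqrt H,\ 1-\tfrac12e^{-H}\}.
$$

*Proof.* Since $\log z\le z-1$, the relative entropy at step $i$ is at most $|\mathcal A|\delta_i^2/\kappa$. By the chain rule, the relative entropy of $P$ with respect to $P'$ is at most $H$. The two bounds now follow from the inequalities of Pinsker and of Bretagnolle and Huber [18, Section 2.4]. ∎

## 3 Response of all orders for neuronal networks with unbounded memory

**Theorem 1.** *Let $v$ be a memory profile.*

*(a) Let $k\ge1$ be an integer. Every network with memory $v$ has a Volterra expansion of order $k$ if and only if*
$$
\sum_{m\ge1}m^{k/2-1}v_m<\infty. \tag{7}
$$
*Moreover, if $\sum_m m^{s/2-1}v_m<\infty$ for a real $s\ge1$, the expansion of order $\lfloor s\rfloor$ has remainder $o(\|S\|^s)$.*

*(b) Every network with memory $v$ has a convergent Volterra series if and only if $v_m\le Ce^{-cm}$ for some $C,c>0$.*

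For sufficiency in (a), we first bound the loss of memory uniformly over time-dependent chains. We then drive the chain with binary white noise. The Kubo correlations are the Fourier–Walsh coefficients of the response, so Parseval's identity controls all orders together.

In Sections 3.1–3.3 we fix $s\ge1$ with $\sum_m m^{s/2-1}v_m<\infty$ and put $k=\lfloor s\rfloor$. We also fix an observable $f=f(\omega_{-D}^0)$ with $\operatorname{osc}f\le1$.

### 3.1 Loss of memory

Given a network with memory $v$, set $\kappa=\frac12\inf p$ and $\Lambda=\|p\|_v+\kappa$. Let $\mathcal C$ be the class of families $\pi$ of transition probabilities with $\pi_r\ge\kappa$ and $\operatorname{var}_m\pi_r\le\Lambda v_m$ for all $r,m$.

Let $E_n^\pi f$ be the function of $\omega_{-\infty}^{-n}$ obtained by averaging $f$ over $\omega_{-n+1}^0$, drawn with $\pi$. Define
$$
\beta(t)=\sup_{\pi\in\mathcal C}\operatorname{osc}E_{\lfloor t\rfloor}^\pi f,\qquad t\ge0 .
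$$
This function is non-increasing and at most $1$.

**Lemma 2.** *We have $\int_0^\infty t^{s/2-1}\beta(t)\,dt<\infty$. Each $\pi\in\mathcal C$ has exactly one consistent measure.*

*Proof.* Since $s\ge1$, the sum $\sum m^{-1/2}v_m$ is finite. By monotonicity $\sqrt m\,v_m$ is bounded, so $\sum v_m^2<\infty$. Put
$$
\eta=\tfrac12\exp\Big(-|\mathcal A|\kappa^{-1}\Lambda^2\sum_{m\ge0}v_m^2\Big).
$$
Choose $\theta\in(0,1)$ such that $(1-\eta)(1-\theta)^{-s/2}\le1-\eta/2$.

Let $t\ge D+1$, $n=\lfloor t\rfloor$ and $n'=\lfloor(1-\theta)t\rfloor$. Fix $\pi\in\mathcal C$ and two values $x,y$ of $\omega_{-\infty}^{-n}$. Freezing this part of the past gives two families $\pi^x,\pi^y$ on $(-n,0]$, and
$$
|\pi_r^x-\pi_r^y|\le\Lambda v_{r+n-1}.
$$
Both obey the bounds defining $\mathcal C$. So does any family that uses $\pi^x$ at some times and $\pi^y$ at the others. We pass from $\pi^x$ to $\pi^y$ one interval at a time.

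First switch on $(-n,-n']$. By Lemma 1, the law of this block changes by at most $1-\eta$ in total variation. The mean of $f$ therefore changes by at most $(1-\eta)\beta(n')$.

At later times the two families differ by at most $\Lambda v_{\lfloor\theta t\rfloor}$, because $n-n'\ge\lfloor\theta t\rfloor$. Switch in turn on the intervals $(-2^{i+1},-2^i]\cap(-n',0]$, for $i\ge0$ with $2^i<n'$, and on $\{0\}$. Apply Lemma 1 conditionally on the history before the interval. The switch with index $i$ changes the mean by at most $C2^{i/2}v_{\lfloor\theta t\rfloor}\beta(2^i)$, and the switch at $0$ by at most $Cv_{\lfloor\theta t\rfloor}$.

Since $2^{i/2}\beta(2^i)\le2\int_{2^{i-1}}^{2^i}u^{-1/2}\beta(u)\,du$, we obtain
$$
\beta(t)\le(1-\eta)\,\beta((1-\theta)t)+C_1v_{\lfloor\theta t\rfloor}\Big(1+\int_0^tu^{-1/2}\beta(u)\,du\Big). \tag{8}
$$

Put $I(T)=\int_0^Tt^{s/2-1}\beta(t)\,dt$. For $t\le T$, the integral in (8) is at most $2+I(T)$. Choose $T_0\ge D+1$ such that $C_1\int_{T_0}^\infty t^{s/2-1}v_{\lfloor\theta t\rfloor}\,dt\le\eta/4$. Multiplying (8) by $t^{s/2-1}$ and integrating over $[T_0,T]$ gives
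$$
I(T)\le I(T_0)+(1-\eta/2)I(T)+\tfrac\eta4\,(3+I(T)).
$$
Hence $I(T)\le4I(T_0)/\eta+3$ for all $T$.

In particular $\beta(t)\to0$. Every consistent measure satisfies $\mu[f]=\mu[E_n^\pi f]$, so $\mu[f]$ is determined. Since $f$ is arbitrary and $\mathcal C$ is translation invariant, $\mu$ is unique. ∎

### 3.2 Summability of the spontaneous correlations

Put $b_j=\beta(2^{j-1})$ for $j\ge0$. By Lemma 2 and monotonicity,
$$
\Sigma:=\sum_{j\ge0}2^{js/2}b_j<\infty .
$$
Call a family $u=(u_r)_{r\in\mathbb Z}$ *admissible* if $\sum_au_r(a\mid x)=0$ and $\|u_r\|_v\le\kappa$ for all $r$. Then $(p+\xi_ru_r)_r$ belongs to $\mathcal C$ for every $\xi\in[-1,1]^{\mathbb Z}$. Let $F(\xi)$ be the mean of $f$ under its consistent measure. For a finite set $A$ of non-positive times, put
$$
c_u(A)=\mathbb E^{(sp)}\Big[f\prod_{r\in A}\frac{u_r(r,\cdot)}{p(r,\cdot)}\Big].
$$

The next proof uses the dyadic argument of Bernstein's theorem on absolutely convergent Fourier series [19].

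**Lemma 3.** *For admissible $u$ and $1\le m\le k$,*
$$
\sum_{|A|=m}|c_u(A)|\le\Sigma. \tag{9}
$$
*As $t\downarrow0$, uniformly over admissible $u$,*
$$
F(t\mathbf 1)=\sum_{|A|\le k}t^{|A|}c_u(A)+o(t^s). \tag{10}
$$

*Proof.* For $j\ge0$, let $F_j(\xi)$ be the value of $F$ after setting $\xi_r=0$ for $r\le-2^j$. Put $F_{-1}=\mathbb E^{(sp)}[f]$. By (3),
$$
F_j(\xi)=\sum_{A\subset(-2^j,0]}c_u(A)\prod_{r\in A}\xi_r .
$$
Let $G_j=F_j-F_{j-1}$, and let $\mathcal S_j$ be the collection of sets $A$ that occur in $F_j$ but not in $F_{j-1}$.

For $j\ge1$, the families defining $F_j$ and $F_{j-1}$ agree on $(-2^{j-1},0]$. Thus $F_j$ and $F_{j-1}$ are averages of the same function of oscillation at most $b_j$, and $|G_j|\le b_j$. This also holds for $j=0$, since $b_0=\operatorname{osc}f$. In the same way $|F-F_j|\le\beta(2^j)$, so $F=F_{-1}+\sum_jG_j$.

Take the $\xi_r$ to be independent uniform signs. Parseval's identity gives
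$$
\sum_{A\in\mathcal S_j}c_u(A)^2=\mathbb E_\xi\big[G_j(\xi)^2\big]\le b_j^2 .
$$
There are at most $2^{jm}/m!$ sets of size $m$ in $\mathcal S_j$. By the Cauchy–Schwarz inequality,
$$
\sum_{A\in\mathcal S_j,\ |A|=m}|c_u(A)|\le\frac{2^{jm/2}}{\sqrt{m!}}\,b_j\qquad(m\ge1). \tag{11}
$$
Summing over $j$ proves (9).

Put $z=t2^{j/2}$, and subtract from $G_j(t\mathbf 1)$ its terms of degree at most $k$. If $z\le1$, (11) bounds the remainder by $Cb_jz^{k+1}$. If $z\ge1$, (11) and $|G_j|\le b_j$ bound it by $(k+1)b_jz^k$. The total remainder is therefore at most
$$
C_k\,t^s\sum_j2^{js/2}b_j\min\big\{1,(t2^{j/2})^{k+1-s}\big\}.
$$
This sum does not depend on $u$. It tends to $0$ by dominated convergence, because $k+1-s>0$. ∎

### 3.3 Average of an observable under a sustained stimulus

We now prove sufficiency in Theorem 1(a). Choose $\varepsilon$ so small that
$$
Q:=\sum_B\varepsilon^{|B|}\|q_B\|_v\le\kappa .
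$$
We may assume $Q>0$. For $0<\|S\|\le\varepsilon$, put $t=\|S\|/\varepsilon$. The family $u_r=(p_r^S-p)/t$ is admissible. Hence $\mu^S$ is unique and $\mu^S[f]=F(t\mathbf 1)$.

It remains to expand (10) in stimulus monomials. For $\mathbf B=(B_r)_{r\in A}$, write $|\mathbf B|=\sum_r|B_r|$ and
$$
c(A,\mathbf B)=\mathbb E^{(sp)}\Big[f\prod_{r\in A}\frac{q_{B_r}(r,\cdot)}{p(r,\cdot)}\Big].
$$
Independently for each $r$, draw a monomial $B_r$ with probability $\varepsilon^{|B_r|}\|q_{B_r}\|_v/Q$. The random family $\tilde u_r=Q\,q_{B_r}/\|q_{B_r}\|_v$ is admissible. Apply (9) to it and take expectations. Since the times in $A$ are distinct, this gives
$$
\sum_{|A|=m}\sum_{\mathbf B}\varepsilon^{|\mathbf B|}\,|c(A,\mathbf B)|\le\Sigma,\qquad1\le m\le k. \tag{12}
$$

For the family $u$ defined by the stimulus,
$$
t^{|A|}c_u(A)=\sum_{\mathbf B}c(A,\mathbf B)\prod_{r\in A}S^{B_r+r}.
$$
Insert this into (10). By (12), the terms with $|\mathbf B|>k$ contribute at most $k\Sigma t^{k+1}=o(t^s)$. The terms with $1\le|\mathbf B|\le k$ are absolutely summable. Since $|A|\le|\mathbf B|$, they include every term of (4) of degree at most $k$, and they regroup into $\sum_{|B|\le k}K_f(B)S^B$. This proves (5) with remainder $o(\|S\|^s)$. ∎

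### 3.4 Convergence of the Volterra series

We give a criterion that will serve both for exponential memory and for Section 4. Its proof combines coarse graining, as in [14], with a backward expansion similar to those used in perfect simulation [20].

Fix $L\ge1$ and cut time into blocks $I_j=((j-1)L,jL]$. Call the blocks with $j\le-2$ *remote*. Let $G(n,a,\omega,S)$ be defined for $n\in I_0$ and $\|S\|\le\varepsilon$. A *decomposition* of $G$ is a countable sum
$$
G=\sum_\iota G_\iota(n,a,\omega)\,S^{B_\iota}.
$$
Each $B_\iota$ is a stimulus monomial or is empty. Each $G_\iota(n,a,\cdot)$ depends only on the patterns before $n$ in $I_{-1}\cup I_0$ and on a finite set $T_\iota$ of remote blocks. Neither $B_\iota$ nor $T_\iota$ depends on $n$.

For $\rho\ge1$, the *weight* of the decomposition is
$$
\sum_\iota\|G_\iota\|_\infty\,\rho^{|T_\iota|}\varepsilon^{|B_\iota|},
$$
with the supremum taken over $n,a,\omega$. Weights are submultiplicative. They count the remote blocks in each term and ignore how far away those blocks are.

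**Proposition 1.** *Consider a network with $\sum_m(\operatorname{var}_mp)^2<\infty$. Suppose there is $\kappa>0$ with the following property. For all $\rho\ge1$ and $\delta>0$, there are $L$, $\varepsilon>0$ and transition probabilities $p_n^\circ\ge\kappa$, $n\in I_0$, depending only on patterns in $I_{-1}\cup I_0$, such that $p_n^S-p_n^\circ$ has a real decomposition of weight at most $\delta/\sqrt L$. Then the network has a convergent Volterra series.*

*Proof.* Let $\mathbf P^S(b\mid\omega)$ be the conditional probability of the configuration $b$ on $I_0$. By Lemma 1 there is $\eta\in(0,1/2)$, independent of $L$, such that
$$
d_{TV}\big(\mathbf P^0(\cdot\mid\omega),\mathbf P^0(\cdot\mid\omega')\big)\le1-2\eta
$$
for all pasts. Apply the hypothesis with $\rho=4/\eta$ and with $\delta$ so small that $\sum_{m\ge1}(2\delta/\kappa)^m\le\eta/2$. Let $\mathbf M(b\mid b')$ be the law on $I_0$ generated by $p^\circ$, given the configuration $b'$ on $I_{-1}$.

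*Step 1: the block transition.* Subtract from each $G_\iota$ its average over $a$. This leaves the sum $p_n^S-p_n^\circ$ unchanged and at most doubles the weight. For a fixed past before $I_0$, the variables
$$
X_{n,\iota}=G_\iota(n,\omega(n),\omega)\,/\,p_n^\circ(n,\omega),\qquad n\in I_0,
$$
are then martingale differences under $\mathbf M$, bounded by $\|G_\iota\|_\infty/\kappa$.

Expand $\mathbf P^S=\mathbf M\prod_{n\in I_0}\big(1+\sum_\iota X_{n,\iota}S^{B_\iota}\big)$. This gives
$$
\mathbf P^S=\mathbf M+\sum_{\mathbf i}\mathbf Q_{\mathbf i}S^{B_{\mathbf i}},\qquad
\mathbf Q_{\mathbf i}=\mathbf M\sum_{n_1<\dots<n_m}X_{n_1,\iota_1}\cdots X_{n_m,\iota_m}. \tag{13}
$$
Here $\mathbf i=(\iota_1,\dots,\iota_m)$ with $m\ge1$. The monomial $B_{\mathbf i}$ is the multiset union of the $B_{\iota_l}$, and we put $T_{\mathbf i}=\bigcup_lT_{\iota_l}$.

The inner sum is an iterated martingale transform. By orthogonality of the increments and induction on $m$, its $L^2(\mathbf M)$ norm is at most $\prod_l\big(\sqrt L\,\|G_{\iota_l}\|_\infty/\kappa\big)$. With $\|\mathbf Q\|=\sup_\omega\sum_b|\mathbf Q(b\mid\omega)|$, it follows that
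$$
\sum_{\mathbf i}\|\mathbf Q_{\mathbf i}\|\,\rho^{|T_{\mathbf i}|}\varepsilon^{|B_{\mathbf i}|}\le\sum_{m\ge1}(2\delta/\kappa)^m\le\eta/2. \tag{14}
$$
Taking $S=0$ gives $d_{TV}(\mathbf M,\mathbf P^0)\le\eta/4$. Hence, for all $b',b''$,
$$
d_{TV}\big(\mathbf M(\cdot\mid b'),\mathbf M(\cdot\mid b'')\big)\le1-\eta. \tag{15}
$$
By translation, (13)–(15) hold for every block $I_j$.

*Step 2: integrating out one block.* A *term* is an expression $FS^B$, where $F$ is a real function of the blocks indexed by a finite set $T\subset\mathbb Z_{\le0}$. Give it the mass $\|F\|_\infty\rho^{|T|}\varepsilon^{|B|}$.

Suppose $T\neq\emptyset$ and let $j=\max T$. Averaging $F$ over $I_j$ with $\mathbf P^S$ leaves its mean unchanged under every consistent measure. We split this average according to (13).

For the first part, put $H(b')=\sum_b\mathbf M(b\mid b')F(b,\cdot)$. Here $b'$ is treated as a free argument of $\mathbf M$, even if $F$ also depends on $I_{j-1}$. Let
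$$
H_0=\tfrac12\big(\max_{b'}H(b')+\min_{b'}H(b')\big).
$$
The function $H_0$ depends on $T\setminus\{j\}$ and is bounded by $\|F\|_\infty$. By (15), $|H(b')-H_0|\le(1-\eta)\|F\|_\infty$. Once the actual configuration on $I_{j-1}$ is substituted for $b'$, the function $H-H_0$ depends on $(T\setminus\{j\})\cup\{j-1\}$, which has at most $|T|$ elements.

The contribution of $\mathbf Q_{\mathbf i}$ is bounded by $\|\mathbf Q_{\mathbf i}\|\,\|F\|_\infty$. It depends on at most $|T|+|T_{\mathbf i}|$ blocks and carries an additional monomial of degree $|B_{\mathbf i}|$.

By (14), we have replaced the term by terms whose total mass is at most
$$
\rho^{-1}+(1-\eta)+\eta/2=1-\eta/4
$$
times its own.

*Step 3: iteration.* Start from $f$, of mass $W$. In each round, apply Step 2 to all terms with $T\ne\emptyset$. After $g$ rounds, the terms with $T\ne\emptyset$ have total mass at most $(1-\eta/4)^gW$. The other terms are constants times monomials, and their total mass never exceeds $W$.

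The construction depends neither on $S$ nor on the consistent measure $\mu$. Letting $g\to\infty$, we obtain, for $\|S\|\le\varepsilon$,
$$
\mu[f]=c_\emptyset+\sum_Bc_BS^B,\qquad\sum_B|c_B|\,\varepsilon^{|B|}\le W .
$$
Together with translation, this proves uniqueness. Taking finitely supported stimuli and using Section 2.3 identifies $c_B$ with $K_f(B)$. ∎

**Sufficiency in Theorem 1(b).** Let $v_m\le Ce^{-cm}$. For a function $q$ evaluated at a time $n\in I_0$, let $q^{[u]}$ be its value when all spikes in the blocks $I_j$, $j<-u$, are erased. Then
$$
q=q^{[1]}+\sum_{u\ge1}\big(q^{[u+1]}-q^{[u]}\big).
$$
The summand with index $u$ involves $u$ remote blocks and is bounded by $\|q\|_vv_{uL}$.

Put $e_L=\sum_{u\ge1}\rho^uv_{uL}$, so that $\sqrt L\,e_L\to0$ for each fixed $\rho$. Take $p^\circ=p^{[1]}\ge\inf p$, and list the stimulus terms of (2) separately for each $n\in I_0$. The resulting decomposition has weight at most
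$$
\|p\|_v\,e_L+L(1+e_L)\sum_B\varepsilon^{|B|}\|q_B\|_v .
$$
Choose $L$ large and then $\varepsilon$ small. Proposition 1 applies. ∎

## 4 An example: convergent response in a conductance based Integrate and Fire model

### 4.1 Networks with linear synaptic filters

In many neuron models, old spikes act only through a linear filter, while the neuron itself forgets exponentially fast. We formalize this structure.

Let $E$ be a real Banach space and $J:\mathbb R^d\to E$ a linear map. Given synaptic filters $w_j(m)\in E$, define the input and the filter tails by
$$
y(n)=\sum_{m\ge0}\sum_{j=1}^Nw_j(m)\,\omega_j(n-m)+JS(n),\qquad
\bar w_n=\sum_{m\ge n}\sum_{j=1}^N\|w_j(m)\|<\infty .
$$
Let $Y\ni0$ be the set of possible inputs when $S=0$. Let $U$ be the open $R$-neighbourhood of $Y$ in the complexification of $E$, for some $R>0$.

**Definition.** A *filter network* has transition probabilities $p_n^S(a\mid x)=P(a\mid x,y)$, with $x_i=\omega(n-i)$ and $y_i=y(n-i)$. The function $P$ is defined for all pasts $x$ and all sequences $y=(y_i)_{i\ge1}$ in $U$, and satisfies the following conditions.

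**(F1)** $P$ is holomorphic in any finite number of the $y_i$ and real for real inputs. Moreover $\sum_aP=1$, and $P\ge\kappa>0$ when all $y_i\in Y$.

**(F2)** There are $C,c>0$ such that, for every $m\ge0$, $|P(a\mid x,y)-P(a\mid x',y')|\le Ce^{-cm}$ whenever $(x_i,y_i)=(x_i',y_i')$ for $i\le m$.

Bernoulli Generalized Linear Models with summable filters and a real-analytic nonlinearity $\mathbb R\to(0,1)$ are examples.

**Theorem 2.** *A filter network with $\sum_n\bar w_n^{\,2}<\infty$ is a network in the sense of (2), and it has a convergent Volterra series.*

For filters $O(m^{-\gamma})$, the hypothesis holds when $\gamma>3/2$. Their size and signs are unrestricted.

### 4.2 Expansion of the transition probabilities

*Proof of Theorem 2.* We verify the hypotheses of Proposition 1. Let $P_m$ be $P$ with $(x_i,y_i)$ replaced by $(0,0)$ for $i>m$. Put $\Delta_m=P_m-P_{m-1}$. By (F2), $P$ is bounded and
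$$
P=P_0+\sum_{m\ge1}\Delta_m,\qquad|\Delta_m|\le C_1e^{-cm}.
$$

*Variations.* If two pasts agree up to lag $2m$, their inputs $y_1,\dots,y_m$ differ by at most $\bar w_m$. The Schwarz lemma for $P_m$, together with (F2), gives $\operatorname{var}_{2m}p\le C(e^{-cm}+\bar w_m)$. The variations are thus square-summable.

*Splitting the input.* Fix $\rho\ge1$ and $L=2\ell$. To treat $\Delta_m$, put $u=\lceil(m+\ell)/L\rceil$. For $n\in I_0$ and $1\le i\le m$, write
$$
y(n-i)=\bar y_i+z_i,
$$
where $\bar y_i\in Y$ is the contribution of the spikes in $I_{-u},\dots,I_0$. These blocks also contain $x_1,\dots,x_m$, and $u-1$ of them are remote.

A block $I_j$ with $j<-u$ contributes to $z_i$ only through lags larger than $\ell$. For fixed $i$, as $n$ ranges over $I_0$, these lags stay in the interval $(-jL-i-L,\,-jL-i+L)$. An integer belongs to at most two such intervals. The suprema of these block contributions therefore add up to at most $2\bar w_\ell$.

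List the stimulus terms separately for each $n$. Then $z_i$ has an $E$-valued decomposition of weight at most
$$
\zeta=2\rho\,\bar w_\ell+C_JL\varepsilon ,
$$
where $C_J$ depends only on $J$.

*Taylor expansion.* We use the following consequence of the Cauchy inequalities and the polarization formula [21]. Suppose a holomorphic function is bounded by $M$ on a product of $m$ balls of radius $R$. Then its Taylor term of multidegree $\nu\in\mathbb N^m$ at the centre is given by a multilinear form of norm at most $M(e/R)^{|\nu|}$.

Apply this to $\Delta_m$ at $(\bar y_1,\dots,\bar y_m)$, and substitute the decompositions of the $z_i$. The forms are real on real vectors. If $e\zeta<R$ and $\chi=(1-e\zeta/R)^{-1}$, we obtain a decomposition of $\Delta_m(x,y)-\Delta_m(x,\bar y)$ of weight at most
$$
C_1e^{-cm}\rho^{u-1}(\chi^m-1).
$$
The single term $\Delta_m(x,\bar y)$ has weight at most $C_1e^{-cm}\rho^{u-1}$.

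*Summation.* For $m\le\ell$ we have $u=1$, so the $\bar y_i$ do not depend on $m$. With these $\bar y_i$, set $p_n^\circ=P_\ell(\cdot\mid x,\bar y)$. By (F1) this is a transition probability bounded below by $\kappa$. It depends only on $I_{-1}\cup I_0$.

For $m>\ell$ we have $u-1\le m/\ell$. Take $\ell$ large and $\varepsilon$ small, so that $\rho^{1/\ell}\le e^{c/4}$ and $\chi\le e^{c/4}$. Then $p_n^S-p_n^\circ$ has a decomposition of weight at most
$$
C_1\sum_{m\le\ell}e^{-cm}(\chi^m-1)+C_1\sum_{m>\ell}e^{-cm}\rho^{m/\ell}\chi^m\le C_2\big(\zeta+e^{-c\ell/2}\big), \tag{16}
$$
with $C_2$ independent of $\rho,L,\varepsilon$.

The sequence $\bar w_n$ is non-increasing and square-summable, so $\sqrt\ell\,\bar w_\ell\to0$. Choosing first $\ell$ and then $\varepsilon$ makes (16) at most $\delta/\sqrt L$.

Finally, set $n=0$ and collect the terms with the same monomial. This gives the form (2), with continuous coefficients. Proposition 1 completes the proof. ∎

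### 4.3 Volterra series of the gIF model

We use the transition probabilities associated in [1, 22] with the model of Rudolph and Destexhe [23]. Put $\alpha_{ij}(t,\omega)=\sum_{l\le t}\alpha_{ij}(t-l)\,\omega_j(l)$, where $\alpha_{ij}$ is a measurable synaptic profile. The conductance and current of neuron $i$ are
$$
g_i(t)=g_L+\sum_jG_{ij}\alpha_{ij}(t,\omega),\qquad
\mathcal I_i(t)=g_LE_L+\sum_jW_{ij}\alpha_{ij}(t,\omega)+S_i(\lfloor t\rfloor+1).
$$
The stimulus is thus constant on each time bin.

At step $n$, let $\tau_i\le n-1$ be the last spike time of neuron $i$, possibly $-\infty$. Define
$$
\Gamma_i(t)=\exp\Big(-\frac1{C_i}\int_t^{n-1}g_i\Big),\qquad
V_i=\frac1{C_i}\int_{\tau_i}^{n-1}\Gamma_i\,\mathcal I_i ,
$$
$$
\sigma_i^2=\sigma_R^2\,\Gamma_i(\tau_i)^2+\frac{\sigma_B^2}{C_i^2}\int_{\tau_i}^{n-1}\Gamma_i^2 .
$$
Given the past, the neurons fire independently with probabilities $\Pi\big((V_{th}-V_i)/\sigma_i\big)$, where $\Pi$ is the standard Gaussian tail.

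We take these probabilities as the definition of the model. In [1] they approximate the continuous-time threshold dynamics. We keep the reset noise $\sigma_R$ of [22], since without it $\sigma_i$ vanishes just after a spike.

**Corollary.** *Let $C_i,g_L,\sigma_B,\sigma_R>0$ and $G_{ij}\ge0$, and let $W_{ij},E_L,V_{th}$ be arbitrary. Suppose $0\le\alpha_{ij}(t)\le C(1+t)^{-\gamma}$ with $\gamma>3/2$. Then the gIF model has a convergent Volterra series.*

*Proof.* Take $E=L^\infty([0,1);\mathbb R^{2N})$. Let $y(n)$ record the functions $g_i-g_L$ and $\mathcal I_i-g_LE_L$ on $[n-1,n)$. This is a linear filter with $\bar w_n=O(n^{1-\gamma})$, which is square-summable.

For complex inputs within $g_L/2$ of $Y$, we have $\operatorname{Re}g_i\ge g_L/2$. Hence $|\Gamma_i(t)|\le e^{-c(n-1-t)}$ for some $c>0$, and $V_i$ and $\sigma_i^2$ are bounded holomorphic functions of the inputs.

Suppose two sets of data agree for $m$ steps. Either they share the last spike time $\tau_i\ge n-m$, in which case $V_i$ and $\sigma_i^2$ agree, or both last spike times are at most $n-m-1$. In the second case the integrals over $[n-m-1,n-1]$ agree, and all other contributions are $O(e^{-cm})$.

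For inputs in $Y$, $\sigma_i^2$ is bounded below by a positive constant. It equals $\sigma_R^2$ if $\tau_i=n-1$. Otherwise its integral covers a full bin, on which $g_i$ is bounded. By the Schwarz lemma, $\operatorname{Re}\sigma_i^2$ remains bounded away from zero on a smaller uniform neighbourhood of $Y$.

Since $\Pi$ is entire, the firing probability is a holomorphic Lipschitz function of $(V_i,\sigma_i^2)$ on the resulting range. For inputs in $Y$ it stays away from $0$ and $1$. Thus (F1) and (F2) hold, and Theorem 2 applies. ∎

The corollary includes the exponential profiles of [1]. It shows that the linear response formula of that paper, before its mean-field and Markov approximations, converges as the onset time tends to $-\infty$ to the first term of a convergent series.

## 5 Exactly solvable networks

### 5.1 A network of two neurons

The examples use majorities over long windows, a device of Bramson and Kalikow [24]. Take $N=2$ and $d=1$. Neuron 1 fires at time $r$ with probability $(1+S(r))/2$, independently of the past.

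For odd $n$ and $k\ge1$, divide the last $kn$ steps into $k$ consecutive windows of length $n$. Let $\Psi_{n,k}\in\{-1,1\}$ be the product of the majorities of $2\omega_1-1$ over these windows. Neuron 2 fires, conditionally independently, with probability
$$
\tfrac12+\sum_{n,k}c_{n,k}\Psi_{n,k},\qquad c_{n,k}\ge0,\quad\sum_{n,k}c_{n,k}\le\tfrac14 .
$$
This has the form (2) with a single monomial. It has memory $v$ as soon as
$$
\sum_{nk>m}c_{n,k}=O(v_m). \tag{17}
$$
There is no feedback, so $\mu^S$ is unique for every $\|S\|<1$.

Take $f=\omega_2(0)$. The response to the constant stimulus $S\equiv h$ is
$$
\mathcal R(h)=\mu^S[f]-\tfrac12=\sum_{n,k}c_{n,k}M_n(h)^k,
$$
where $M_n(h)$ is the mean majority of $n$ independent signs of mean $h$. Differentiating the binomial tail gives
$$
M_n(h)=\lambda_n\int_0^h(1-u^2)^{(n-1)/2}\,du,\qquad
\lambda_n=n2^{1-n}\binom{n-1}{(n-1)/2}\sim\sqrt{2n/\pi}. \tag{18}
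$$
In particular, $0\le M_n(h)\le\min\{1,\lambda_nh\}$ for $0\le h\le1$.

For a general stimulus, the mean of $\Psi_{n,k}$ is a multi-affine polynomial in $S$. All its monomials have degree between $k$ and $nk$.

### 5.2 Necessity of the memory conditions

**Necessity in Theorem 1(a).** An expansion of a given order implies those of lower order. It therefore suffices to treat the smallest $k\ge1$ for which (7) fails. Use only this $k$, and set
$$
c_{n,k}=\frac{v_{kn}-v_{k(n+2)}}{4v_0},\qquad n\text{ odd}.
$$
The sum telescopes, so (17) holds.

For $s>0$, summation by parts and monotonicity show that $\sum_nc_{n,k}n^{s/2}$ is finite exactly when $\sum_mm^{s/2-1}v_m$ is. Hence
$$
\sum_nc_{n,k}\lambda_n^{k-1}<\infty,\qquad\sum_nc_{n,k}\lambda_n^k=\infty,
$$
the first statement being immediate for $k=1$. By dominated convergence and Fatou's lemma respectively,
$$
\mathcal R(h)/h^{k-1}\to0,\qquad\mathcal R(h)/h^k\to\infty\qquad(h\downarrow0).
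$$

If (5) held, $\mathcal R$ would be a polynomial up to $o(h^k)$. The first limit would force its coefficients of degree less than $k$ to vanish. This contradicts the second limit. ∎

**Necessity in Theorem 1(b).** Suppose $v$ has no exponential bound. For each $n$ there are then arbitrarily large $k$ with $v_{nk}\ge e^{-k}$, since otherwise monotonicity would give such a bound.

For $j\ge1$, put $n_j=2j+1$ and choose $k_j\ge j$ such that
$$
v_{n_jk_j}\ge e^{-k_j},\qquad k_{j+1}>n_jk_j .
$$
Set $c_{n_j,k_j}=2^{-j-2}e^{-k_j}$, with all other coefficients zero. Then (17) holds.

The degree ranges $[k_j,n_jk_j]$ are disjoint, so only the $j$-th term contributes in degree $k_j$. Therefore
$$
\sum_{|B|=k_j}K_f(B)=c_{n_j,k_j}\lambda_{n_j}^{k_j}\ge\frac14\Big(\frac{\lambda_{n_j}}{2e}\Big)^{k_j}.
$$
Since $\lambda_{n_j}\to\infty$, the first sum in (6) diverges for every $\varepsilon>0$. This completes the proof of Theorem 1. ∎

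### 5.3 Validity of the Kubo formula

**Proposition 2.** *Let $\alpha>0$ and let $k>2\alpha$ be an integer. There is a two-neuron network with memory $(1+m)^{-\alpha}$ such that, for $f=\omega_2(0)$, all Kubo coefficients of degree less than $k$ vanish, while*
$$
\mathcal R(h)\sim Ch^{2\alpha}\qquad(h\downarrow0)
$$
*for some $C>0$. For $\alpha=1/2$ and $k=3$, the derivative $\mathcal R'(0)$ exists and is positive, although every term of the linear Kubo series is zero.*

*Proof.* Use only this $k$, with $c_{n,k}=c\,n^{-1-\alpha}$ for odd $n$ and a small $c>0$. Then (17) holds, and no monomial of degree less than $k$ occurs. We have
$$
h^{-2\alpha}\mathcal R(h)=c\sum_{n\text{ odd}}h^2(nh^2)^{-1-\alpha}M_n(h)^k .
$$
This is a Riemann sum in $u=nh^2$ with mesh $2h^2$. By (18), $M_n(h)\to\operatorname{erf}(\sqrt{u/2})$ when $h\downarrow 0$ and $nh^2\to u>0$. The corresponding step functions are bounded by a constant times $u^{-1-\alpha}\min\{1,u^{k/2}\}$, which is integrable. Hence
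$$
h^{-2\alpha}\mathcal R(h)\longrightarrow\frac c2\int_0^\infty u^{-1-\alpha}\operatorname{erf}\big(\sqrt{u/2}\big)^k\,du\in(0,\infty).
$$
For $k=3$ the function $\mathcal R$ is odd, which gives the last assertion. ∎

In the last example, a stimulus $h$ of any fixed duration has a response $O(h^3)$, while the sustained stimulus has a response of order $h$. The limits of weak amplitude and long duration do not commute. Decay of the correlations in the Kubo series, however fast, therefore does not justify the formula for sustained stimuli.

## 6 Discussion

For networks of the form (2) with memory $m^{-\alpha}$, $\alpha>1/2$, the Kubo expansion predicts the response up to an error $o(\|S\|^s)$ for every $s<2\alpha$. Proposition 2 shows that the exponent $2\alpha$ cannot be improved. The examples explain it: a stimulus of amplitude $h$ becomes detectable after about $h^{-2}$ steps, and spikes of that age have influence of order $h^{2\alpha}$.

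**Monomial expansion.** It is asked in [1] which spike monomials matter. The counterexamples of Section 5 use terms that depend jointly on many distant spikes. Proposition 1 tolerates very old spikes, provided terms involving many distant blocks are exponentially small. Linear synaptic filters have this property, which is why they escape the obstructions of Theorem 1.

**Slower synapses.** Theorem 2 does not cover filters $t^{-\gamma}$ with $\gamma\le3/2$, and we have not shown that its hypothesis is necessary. Adaptation kernels fitted to cortical neurons decay more slowly than this over the measured range [25]. Treating them would presumably require using their inhibitory sign.

**Large networks.** Our constants, including the radius of convergence, depend on the number of neurons and on the coupling strength. We do not obtain bounds that are uniform in network size.
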